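# Identifiable but Not Learnable: A Sharp Computational Threshold for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory shows that global minimizers of InfoNCE and AnInfoNCE recover the ground-truth latents. We ask whether any efficient procedure can do the same when every modeling assumption holds and the generator is well conditioned. We find a sharp threshold in the generator's bi-Lipschitz distortion $L$. For $L<2$, a variant of PCA attains a linear identifiability score of at least $(4-L^2)/(3L^2)-o(1)$. For every $L>2$, assuming that noisy 3XOR is hard, there are generators on which every efficient learner scores $o(1)$, although a polynomial-size ReLU network inverts them exactly. Hard negatives and loss ensembles do not help. The barrier is purely computational: for every fixed distortion and every fixed range of anisotropy, polynomially many positive pairs determine the latents to any fixed accuracy.

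## 1 INTRODUCTION

*Contrastive Learning (CL)* trains an encoder to tell related observations from unrelated ones (van den Oord et al., 2018). Its main theoretical support is *identifiability*. Zimmermann et al. (2021) proved that minimizing InfoNCE inverts a suitable *Data Generating Process (DGP)*. Rusak et al. (2025) extended this to augmentations that perturb different latents by different amounts, using a new loss, AnInfoNCE.

These theorems describe global optima and leave open whether training can reach one. Rusak et al. found signs of trouble even on synthetic data satisfying their assumptions: the number of iterations needed for a given score grew exponentially with the latent dimension. Such a cost could be a defect of one loss or one optimizer. It could also belong to the recovery problem itself.

It is unsurprising that a generator which encrypts its input is hard to invert. Such a generator destroys all geometry, whereas CL is meant for data in which similar latents give similar observations. We therefore consider generators that preserve *every* distance up to a constant factor, and ask how large this factor can be before efficient recovery fails. The answer is two.

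Our **contributions**:

- We locate the threshold for efficiently obtaining a nonvanishing identifiability score at distortion 2. The positive direction is unconditional, and the negative one rests on a standard average-case assumption (§3.2).
- We show that the barrier survives hard negative mining and loss ensembles, and that it separates self-supervised from supervised learning (§3.3).
- We prove that sample complexity has no such threshold, through a dimension-free stable form of anisotropic identifiability (§3.4).

## 2 BACKGROUND

**Identifiability of CL.** AnInfoNCE is the InfoNCE loss with similarity $-(f(x^+)-f(x))^\top\hat\Lambda(f(x^+)-f(x))$, where $\hat\Lambda$ is a trainable diagonal matrix. For the DGP below, Rusak et al. (2025) show that the inverse of the generator attains the global minimum. They also show that every global minimizer recovers the latents up to an orthogonal map.

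**Quantitative Identifiability.** Lyu and Fu (2022) and Jiang (2026) give finite-sample bounds for contrastive nonlinear ICA. Buchholz and Schölkopf (2024) prove approximate identifiability for nearly isometric generators. Hermite expansions give linear identifiability for Gaussian pairs with equal correlations (Klindt et al., 2026), or with $\rho_{\min}>\rho_{\max}^2$ (Han et al., 2026). Bizeul and Klartag (2025) use Hermite truncation to bound the entropy of Lipschitz functions, a device we borrow in Appx. D. These identifiability results do not bound the time needed to find an encoder.

**Computational Hardness.** Cryptographic obstructions to learning an inverse go back to Kearns and Valiant (1994). Local pseudorandom generators give hardness for neural networks (Daniely and Vardi, 2021) and for GANs (Chen et al., 2022). Inverting a ReLU generator is NP-hard in the worst case (Lei et al., 2019). Zhou et al. (2026) give a conditional statistical–computational gap for invariant subspaces. The link between cubic measurements and 3XOR that we use comes from tensor completion (Barak and Moitra, 2016). We know of no earlier hardness result for latent recovery at constant distortion.

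## 3 THE COMPUTATIONAL LIMIT OF IDENTIFIABLE CL

### 3.1 Setup and Intuition

We use the DGP of Rusak et al. (2025), rescaled so that each latent has unit variance. We write $|\cdot|$ for the Euclidean norm. Asymptotics refer to $d\to\infty$.

**Assumption 1** (Anisotropic DGP with distortion at most $L$).

*i)* Anchors and negatives are uniform on $\mathcal Z=\sqrt d\,\mathbb S^{d-1}$.

*ii)* Positives follow $p(z^+|z)\propto\exp(-(z^+-z)^\top\Lambda(z^+-z)/d)$, with $\Lambda$ diagonal and positive definite.

*iii)* Observations are $x=g(z)\in\mathbb R^D$, where $d\le D\le\mathrm{poly}(d)$ and
$$|z-z'|\le|g(z)-g(z')|\le L|z-z'|\qquad\text{for all }z,z'\in\mathcal Z.$$

We score an encoder by the average coefficient of determination of its best affine readout,
$$R^2(f)=1-\frac1d\min_{M,c}\mathbb E\,|Mf(g(z))+c-z|^2 .$$
An *efficient learner* is a polynomial-size randomized circuit that reads the training data and outputs a circuit $f$, of any polynomial width. This covers every loss, architecture and optimizer that runs in polynomial time. Real numbers are given to polynomially many bits, and we suppress rounding.

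**Assumption 2** (Hardness).

*i) Noisy 3XOR.* The following holds for some $\gamma\in(0,\frac12)$. Let $s\in\{\pm1\}^d$ be uniform. Draw $2d\lceil d^\gamma\rceil$ independent uniform triples $(i,j,k)$ of distinct indices. Reveal each triple together with $s_is_js_k$, flipped independently with probability $d^{-\gamma}$. Then every polynomial-size circuit recovers $s$ with probability $o(1)$.

*ii)* One-way functions secure against polynomial-size circuits exist.

The first item is the search form of sparse LPN, in the tradition of Feige (2002) and Alekhnovich (2003). At $\gamma=0.2$ it has the same noise rate as the problem used for encryption by Applebaum et al. (2010), and fewer equations.

To see where the number 2 comes from, consider $\Psi(z)=z^{\otimes3}/d$. If $\langle z,z'\rangle=td$, then
$$\frac{|\Psi(z)-\Psi(z')|^2}{|z-z'|^2}=1+t+t^2\in\left[\tfrac34,3\right].\tag{1}$$
So $\Psi$ has distortion exactly 2. A sparse sample of its coordinates shows the signs of $z$ only through 3XOR equations. Conversely, any map with smaller distortion turns out to have a substantial linear part.

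### 3.2 Efficient Recovery Stops at Distortion Two

**Theorem 3.1** (Computational threshold).

**(a)** *Let $L<2$. A polynomial-time algorithm, given only unlabeled anchors from any DGP satisfying Assum. 1, returns a linear encoder with at most $d$ outputs and*
$$\mathbb E\,R^2(f)\ge\frac{4-L^2}{3L^2}-o(1).$$

**(b)** *Let $L>2$ and suppose Assum. 2. For all large $d$ there is a distribution over generators of distortion at most $L$, with $D\le3d^2$, such that:*

1. *Each $g$ can be evaluated in polynomial time, and a polynomial-size ReLU network $f^\star$ satisfies $f^\star(g(z))=z$ for all $z\in\mathcal Z$.*
2. *For every choice of $\Lambda$, every efficient learner has $\mathbb E\,R^2(f)\to0$. This holds even if it sees the training latents and may query $g$ during training.*

In part (b), the loss is correctly specified and the small network $f^\star$ attains its global minimum. Nevertheless, no efficient method explains a constant fraction of the latent variance. The range of distortions in which CL can guarantee a positive score is thus no larger than that of PCA.

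*Proof Sketch (full proof in Appxs. A–C).* For (a), we compare distances between nearby latents with distances at an angle of $120^\circ$. Every nonlinear spherical harmonic loses a factor of at least 2 between these scales.

For (b), we sample coordinates of $\Psi$. A sparse sample fails to preserve distances near exceptional latents, so we slowly rotate the offending coordinates into visible outputs. We create the 3XOR noise by a pseudorandom Lipschitz function of $z$. Finally, we append an encrypted copy of $z$ with a vanishing Lipschitz constant, which $f^\star$ decrypts. A typical observation can then be simulated from a noisy 3XOR instance. ∎

### 3.3 Extending the Barrier to Hard Negatives and Ensembles

Query access lets a learner mine negatives with its current encoder. It also covers any fixed law of training latents, since a circuit can store them. Hence Thm. 3.1(b) applies to the hard negative and ensemble versions of AnInfoNCE. A variant of the construction remains hard in these settings but becomes easy with a few labels.

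**Corollary 3.1** (Labels versus pairs. Proof in Appx. C). *Let $L>2$ and suppose Assum. 2. There is a distribution over generators of distortion at most $L$, with a public parameter given to all learners, such that:*

1. *From $\lceil\log^2d\rceil$ labeled anchors, a polynomial-time algorithm finds the exact inverse with probability $1-o(1)$.*
2. *From unlabeled anchors, positives and hard negatives, with any collection of diagonal concentration matrices, every efficient learner has $\mathbb E\,R^2(f)\to0$.*

### 3.4 The Threshold Is Not Statistical

We now take $\Lambda$ of order $d$. In this regime, each latent has a correlation across the pair that is bounded away from 0 and 1.

**Theorem 3.2** (Recovery with unbounded computation. Proof in Appx. D). *Fix $L\ge1$ and $\kappa,\varepsilon\in(0,1)$. Suppose Assum. 1 with $\kappa\le2\Lambda_{ii}/d\le1/\kappa$. For large $d$, an estimator that knows neither $g$ nor $\Lambda$ uses $Dd^{C(L,\kappa,\varepsilon)}$ positive pairs and, with probability at least $1-e^{-d}$, returns $f$ with*
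$$\min_{O\in O(d)}\mathbb E|f(g(z))-Oz|^2\le\varepsilon d .$$

For every $L>2$, polynomially many pairs therefore support $R^2\ge1-\varepsilon$, while polynomial time yields only $o(1)$ in the worst case.

## 4 ANALYSIS

**Good conditioning and realizability do not give training guarantees.** The hard instances have the exact conditional, uniform anchors, distortion $2+o(1)$ and a small optimal network. Under Assum. 2, any proof that efficient training recovers latents above distortion 2 must use further structure of the generator.

**The result is worst-case and asymptotic.** Our generators map into a higher-dimensional space. We make no claim about natural images or about the square MLPs used by Rusak et al. (2025). The network $f^\star$ is 1-Lipschitz on the data manifold, but it reads low-amplitude coordinates and is not claimed to be robust off the manifold.

**The threshold concerns nonvanishing scores.** We do not determine whether $R^2\to1$ can be reached efficiently for $1<L<2$.

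## 5 CONCLUSION

Part of the gap between identifiability theory and trained encoders is computational, and it remains when the model is exactly right. Positive pairs determine the latents at every fixed distortion, but efficient worst-case recovery ends at distortion 2. The natural next step is to find properties of realistic generators that exclude this obstruction.

## A Recovery Below the Threshold

*Proof of Thm. 3.1(a).*

**Step 1: The generator has a linear part.** Decompose $g=\sum_kg_k$ into spherical harmonics, and put $W_k=\mathbb E|g_k(z)|^2/d$. The tangential Jacobian of $g$ has squared Frobenius norm at most $(d-1)L^2$. Hence
$$\sum_{k\ge1}\mu_kW_k\le L^2,\qquad \mu_k=\frac{k(k+d-2)}{d-1}\ge k.\tag{2}$$

Let $(z,z')$ be a uniform pair at angle $120^\circ$, so that $|z-z'|^2=3d$. Let $P_k$ be the Gegenbauer polynomial normalized by $P_k(1)=1$. The Funk–Hecke formula gives $\mathbb E|g(z)-g(z')|^2=2d\sum_kW_k(1-P_k(-\frac12))$. By the lower Lipschitz bound,
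$$1\le\sum_{k\ge1}\nu_kW_k,\qquad\nu_k=\tfrac23\left(1-P_k(-\tfrac12)\right).\tag{3}$$
We have $P_1(t)=t$, $P_2(t)=\frac{dt^2-1}{d-1}$ and $P_3(t)=\frac{(d+2)t^3-3t}{d-1}$. Therefore
$$\nu_1=\mu_1=1,\qquad\nu_2=\frac{\mu_2}4,\qquad\nu_3=\frac{3(d-2)}{4(d-1)}\le\frac{\mu_3}4.$$

For a uniform triple at mutual angles $120^\circ$ and a harmonic $Y$ of degree $k$, the inequality $\mathbb E(Y(z_1)+Y(z_2)+Y(z_3))^2\ge0$ gives $P_k(-\frac12)\ge-\frac12$. So $\nu_k\le1\le\mu_k/4$ for $k\ge4$. Now (2) and (3) yield $1\le W_1+(L^2-W_1)/4$. With $B=\mathbb E[xz^\top]$, this reads
$$\|B\|_F^2/d=W_1\ge(4-L^2)/3.\tag{4}$$

**Step 2: Sampling principal components.** Let $\Sigma=\mathrm{Cov}(x)$. By (2), $\operatorname{tr}\Sigma\le L^2d$. The Poincaré inequality on $\mathcal Z$ gives $\|\Sigma\|_{\rm op}\le L^2d/(d-1)$.

The observations lie in a set of diameter at most $2L\sqrt d$. By Hoeffding's inequality, polynomially many samples estimate $\Sigma$ within $1/D$ in operator norm, with probability $1-o(1)$. Adding $I/D$ to the estimate gives $\tilde\Sigma=\sum_j\lambda_jv_jv_j^\top$ with $\Sigma\preceq\tilde\Sigma\preceq\Sigma+2I/D$. Put
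$$K=\max(\|\tilde\Sigma\|_{\rm op},\operatorname{tr}\tilde\Sigma/d)\le L^2+o(1).$$

Lay intervals of lengths $\lambda_j/K\le1$ end to end. Let $S$ index those hit by a uniformly shifted integer grid. Then $|S|\le d$ and $\mathbb P(j\in S)=\lambda_j/K$. Output $f(x)=(\langle v_j,x\rangle)_{j\in S}$.

Consider the readout $\hat z=\sum_{j\in S}\lambda_j^{-1}\langle v_j,x-\mathbb Ex\rangle B^\top v_j$, and let $Q=\sum_{j\in S}|B^\top v_j|^2/\lambda_j$. Then $\mathbb E\langle\hat z,z\rangle=Q$, and $\mathbb E|\hat z|^2\le Q$ because $\Sigma\preceq\tilde\Sigma$. Thus $R^2(f)\ge Q/d$. The mean of $Q$ over $S$ is $\|B\|_F^2/K$, so (4) finishes the proof. ∎

## B A Generator With Distortion $2+o(1)$

Throughout, $d$ is large and $C$ denotes absolute constants. Set
$$q=\lceil d^\gamma\rceil,\quad m=dq,\quad\eta=d^{-\gamma},\quad\lambda=d^{-\gamma/7},\quad\tau=\sqrt\lambda,\quad\ell=\log d,\quad T=\ell^2.$$
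For $v\in\mathbb R^d$, let $\bar v$ be the mean of its entries and $\|v\|=|v|/\sqrt d$. Products and powers of vectors are entrywise. A *near-isometry* changes all distances by a factor $1+o(1)$, uniformly.

### B.1 Sampling the cubic map

Let $H$ be a list of $m$ independent uniform triples $e=(i,j,k)$ of distinct indices. Define
$$\mathrm{Disc}(f_1,f_2,f_3)=\frac1m\sum_{(i,j,k)\in H}f_1(i)f_2(j)f_3(k)-\bar f_1\bar f_2\bar f_3 .$$

**Lemma B.1** (Mixing). *With probability $1-o(1)$, for all $f_1,f_2,f_3$ and every ordering $(a,b,c)$ of $(1,2,3)$,*
$$|\mathrm{Disc}(f_1,f_2,f_3)|\le\lambda\,\|f_a\|\,\|f_b\|\,|f_c|_\infty.\tag{5}$$

*Proof.* Hoeffding's inequality and a union bound over $8^d$ triples of sign vectors give $|\mathrm{Disc}|\le Cq^{-1/2}$ on such triples. The bias from requiring distinct indices is $O(1/d)$. By multilinearity, the bound holds whenever all entries lie in $[-1,1]$.

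Let $M$ be $1/q$ times the matrix counting the index pairs in positions $(a,b)$ of $H$. Its independent summands have norm $1/q$ and total matrix variance $O(1/q)$. The matrix Bernstein inequality (Tropp, 2012) gives $\|M-\mathbf 1\mathbf 1^\top/d\|_{\rm op}\le\mu:=C\sqrt{\ell/q}$ with probability $1-o(1)$. Consequently,
$$|\mathrm{Disc}(f_1,f_2,f_3)|\le\left(2\,\overline{|f_a|}\;\overline{|f_b|}+\mu\|f_a\|\|f_b\|\right)|f_c|_\infty,$$
where $\overline{|f|}$ is the mean absolute entry.

Normalize $\|f_a\|=\|f_b\|=|f_c|_\infty=1$. Split $f_a$ and $f_b$ into entries of size at most $K=q^{1/6}$ and the rest. Each large part has mean absolute entry at most $1/K$. Use the first bound for the two small parts, and the second bound for the other three terms. The total is $C(K^2q^{-1/2}+1/K+\mu)\le\lambda$. ∎

From now on $H$ satisfies (5). Write $y_e=y_iy_jy_k$, and define
$$A(y)=q^{-1/2}(y_e)_{e\in H},\qquad\beta_i(y)=\frac1q\sum_{e\ni i}\ \prod_{j\in e\setminus i}y_j^2-3\|y\|^4 .$$
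The vector $\beta(y)$ measures how atypical the neighborhood of each coordinate is. It satisfies
$$\langle f,\beta(y)\rangle=d\left[\mathrm{Disc}(f,y^2,y^2)+\mathrm{Disc}(y^2,f,y^2)+\mathrm{Disc}(y^2,y^2,f)\right].$$
So (5) implies
$$|\beta(y)-\beta(y')|\le12\lambda T^3|y-y'|\qquad\text{on }[-T,T]^d.\tag{6}$$
Call $y\in[-T,T]^d$ *balanced* if $|\beta_i(y)|\le2\tau$ whenever $y_i\ne0$.

**Lemma B.2.** *For balanced $y$ and $y'$,*
$$\Big||A(y)-A(y')|^2-|\Psi(y)-\Psi(y')|^2\Big|\le3\tau|y-y'|^2.$$

*Proof.* Put $h=y'-y$ and expand $((y+h)_e-y_e)^2$ into monomials $f_1(i)f_2(j)f_3(k)$. The difference in the lemma is $d$ times the sum of their discrepancies.

Monomials containing $h$ in at least two positions contribute at most $C\lambda T^4|h|^2$, by (5). The remaining three contribute $\sum_ih_i^2\beta_i(y)$. If $h_i\neq0$, then one of $|\beta_i(y)|$ and $|\beta_i(y')|$ is at most $2\tau$. So this sum is at most $2\tau|h|^2+2T|h|\,|\beta(y)-\beta(y')|$ in absolute value. Apply (6) and $\lambda T^4=o(\tau)$. ∎

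### B.2 The construction

By Assum. 2(ii), there are a pseudorandom function $F$ and an efficiently invertible pseudorandom permutation $\Pi$ of $\{0,1\}^{2d}$, with independent keys of $\lfloor d/2\rfloor$ bits (Håstad et al., 1999; Goldreich et al., 1986; Luby and Rackoff, 1988). A polynomial-size circuit making forward queries has negligible advantage in distinguishing them from independent random functions.

**Step 1: Making every latent balanced.** We use slow logarithmic rotations, as in John (1961). Suppose that $|\varphi(r)-\varphi(r')|\le\delta|\log(r/r')|$. Then
$$v\mapsto(v\cos\varphi(|v|),\ v\sin\varphi(|v|))$$
changes distances by a factor in $[1-\delta,1+\delta]$. Indeed, if $|v|\le|v'|$, then replacing the angle of $v$ by that of $v'$ moves its image by at most $\delta|v|\log(|v'|/|v|)\le\delta|v-v'|$.

Let $\chi(t)=\frac\pi2\min(1,\max(0,t))$. Starting from $z$, define successively
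$$\begin{aligned}
(u_i,w^{(1)}_i)&=z_i(\cos\varphi_i,\sin\varphi_i),&\varphi_i&=\chi\big(\log(|z_i|/\ell)/\log\ell\big),\\
(y_i,w^{(2)}_i)&=u_i(\cos\psi_i,\sin\psi_i),&\psi_i&=\chi\big(|\beta_i(y)|/\tau-1\big),\\
(v,w^{(3)})&=(y\cos\vartheta,\ y\sin\vartheta),&\vartheta&=\chi\big(\log(1/\|y\|)/\log\ell\big).
\end{aligned}$$
The first and third maps are near-isometries, with $\delta=\pi/(2\log\ell)$. Also $|u|_\infty\le T$.

The second line is a fixed-point equation for $y\in[-T,T]^d$. By (6), it is a contraction with constant $C\tau T^4=o(1)$. So $y$ is unique, is computable by iteration, and satisfies $|y-y'|\le2|u-u'|$. It follows that $T|\psi-\psi'|=o(1)|u-u'|$, so the second map is also a near-isometry. By construction, $y$ is balanced.

With $w=(w^{(1)},w^{(2)},w^{(3)})$, the map $z\mapsto(v,w)$ is therefore a near-isometry.

**Step 2: Controlling the distortion.** Let $c=c(y)=\cos\vartheta/\|y\|^2$, with $c=0$ for $\|y\|\le1/\ell$. Then $c\Psi(y)=|v|(v/|v|)^{\otimes3}$.

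Suppose $v$ and $v'$ have lengths $r,r'$ and cosine $t$. Their squared distance is $(r-r')^2+2rr'(1-t)$, and that of their images is $(r-r')^2+2rr'(1-t^3)$. By (1), the map $z\mapsto(c\Psi(y),w)$ multiplies squared distances by a factor in
$$\left[\tfrac34-o(1),\ 3+o(1)\right].\tag{7}$$

We now replace $\Psi$ by $A$. For any vectors $a,a'$,
$$|ca-c'a'|^2=cc'|a-a'|^2+(c-c')(c|a|^2-c'|a'|^2).$$
Let $E(y)=|A(y)|^2-|\Psi(y)|^2=d\,\mathrm{Disc}(y^2,y^2,y^2)$, and let $h=y'-y$. From (5) and the definition of $c$,
$$|E(y)|\le\lambda T^6d,\quad|E(y)-E(y')|\le6\lambda T^5\sqrt d\,|h|,\quad c\le\ell^2,\quad|c-c'|\le C\ell^3|h|/\sqrt d.$$
By Lem. B.2, the replacement changes squared distances by at most
$$3\tau cc'|h|^2+|c-c'|\,|cE(y)-c'E(y')|=o(1)|h|^2.$$
So $z\mapsto(cA(y),w)$ also satisfies (7).

**Step 3: Adding Lipschitz noise.** Let $b=\lfloor d^{\gamma/10}\rfloor$, and choose $\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates. Assign each $e\in H$ to $b$ distinct blocks, cyclically, so that each block receives at most $2qb^2$ triples.

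For a block $B$, use the output of $F$ at $(B,\operatorname{sign}z_B)$ as coins to draw a vector $n_B\in\{0,1\}^H$. Its entries are Bernoulli$(\eta)$ on the triples assigned to $B$, and zero elsewhere. Replace it by zero if its weight exceeds $8b^2$. Set
$$a_B(z)=\min\Big(1,\ 4b\min_{i\in B}|z_i|\Big),\qquad\theta(z)=\sum_Ba_B(z)\,n_B .$$

Each summand is $12b^2$-Lipschitz in $z_B$ on every orthant and vanishes on orthant boundaries. Hence it is globally $12b^2$-Lipschitz. Each coordinate of $\theta$ involves $b$ summands, and the blocks are disjoint. Thus
$$|\theta(z)-\theta(z')|^2\le144b^5|z-z'|^2\le144\sqrt q\,|z-z'|^2.$$

The entries of $cA(y)$ are at most $\ell^8/\sqrt q$ in size. Multiplying them by the phases $\exp(\mathrm i\pi\theta_e(z))$ therefore changes distances by at most $C\ell^8q^{-1/4}|z-z'|$. So (7) is preserved.

**Step 4: Adding an exact decoder.** We use the level-set decomposition behind the Lovász (1983) extension. Sort the magnitudes $|z_i|$ as $r_1\ge\dots\ge r_d$, put $r_{d+1}=0$, and let $\omega_j=r_j-r_{j+1}$. Let $t_j\in\{0,\pm1\}^d$ record the signs of the $j$ largest coordinates, with zeros elsewhere. It is well defined when $\omega_j>0$, and $z=\sum_j\omega_jt_j$.

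Encode $t_j$ by its positive and negative parts, using $2d$ bits, and put
$$U(z)=d^{-1}\big(\omega_j,\ \omega_j\Pi(t_j)\big)_{j\le d}.$$
This map is continuous, since $t_j$ is locally constant wherever $\omega_j>0$. On each cone of fixed signs and order, it is linear with norm at most $2\sqrt{2d+1}/d$. So it is $o(1)$-Lipschitz.

Identifying $\mathbb C$ with $\mathbb R^2$, our generator is
$$g(z)=\big(cA(y)\exp(\mathrm i\pi\theta(z)),\ w,\ U(z)\big).\tag{8}$$
It can be evaluated in polynomial time, has $D\le3d^2$, and satisfies (7) for all keys. After a fixed rescaling, which we suppress, it satisfies Assum. 1(iii) for any given $L>2$. We draw the keys uniformly and draw $H$ conditioned on (5).

To build $f^\star$, take a Boolean circuit for $\Pi^{-1}$ and run it on the values $\{0,\omega_j\}$. Implement AND by $\min$, OR by $\max$, and NOT by $a\mapsto\omega_j-a$. All three are ReLU operations. On the $j$th component of $dU(z)$, this network returns $\omega_jt_j$, also when $\omega_j=0$. Summing over $j$ returns $z$. This proves Thm. 3.1(b)1. ∎

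## C Hardness of Learning

*Proof of Thm. 3.1(b)2.* We also give $H$ to the learner. Suppose that $\mathbb E R^2(f)\ge\varepsilon$ for a fixed $\varepsilon>0$ and infinitely many $d$. By averaging, we may fix the training latents and store them in the circuit. The learner then accesses $g$ only through queries.

**Step 1: From a score to a prediction.** We use the following result of Forster and Warmuth (2002). Given $n$ i.i.d. examples with $p$ features and labels in $[-Y,Y]$, a polynomial-time predictor has expected squared error at most $O(Y^2p/n)$ above that of the best linear predictor. This holds for every feature distribution.

Apply this result to the features $(f(x),1)$ and each label $z_i$, using polynomially many further queries. Project the prediction onto the ball of radius $\sqrt d$. For a fresh test latent $z$, we obtain $\hat z$ with $\mathbb E|\hat z-z|^2\le(1-\varepsilon/2)d$. Hence $\mathbb E\langle\hat z,z\rangle\ge\varepsilon d/4$. Since $\langle\hat z,z\rangle\le d$,
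$$\mathbb P\big(\langle\hat z,z\rangle\ge\varepsilon d/8\big)\ge\varepsilon/8.\tag{9}$$

**Step 2: Removing the keys.** For each $H$, this experiment is a polynomial-size circuit making forward queries to $F$ and $\Pi$. Replacing them by independent random functions changes (9) by $o(1)$. We can sample these functions lazily.

**Step 3: Planting a 3XOR instance in the test observation.** Take an instance with secret $s$, and use its first $m$ triples as $H$. By Lem. B.1, conditioning on (5) changes probabilities by $o(1)$. Run the learner and fit the predictor. Draw the coordinate magnitudes of a uniform point of $\mathcal Z$, and regard $s$ as its sign vector. The resulting $z$ is uniform and independent of the training phase.

Choose a constant $J$ such that the training phase makes at most $d^{J-3}$ queries to the random functions. The following hold with probability $1-o(1)$.

1. *We have $|z|_\infty\le\ell$ and $|\beta(z)|_\infty\le\tau$.* The first is the usual spherical tail bound. Given it, $\beta_i(z)$ has mean $O(\ell^4/d)$ over $H$, independent summands bounded by $\ell^4/q$, and variance $O(\ell^8/q)$. Bernstein's inequality gives the second. Both failure probabilities are superpolynomially small.

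2. *Every triple is assigned to some block with $a_B(z)=1$.* Write $z=\sqrt d\,G/|G|$ with $G$ standard Gaussian. When $|G|\le2\sqrt d$, it suffices that $\min_{i\in B}|G_i|\ge1/(2b)$. These events are independent across blocks, and each has probability at least $1/2$. The failure probability is at most $m2^{-b}+o(1)$.

3. *The inputs $(B,\operatorname{sign}z_B)$, and $t_j$ for $j>J$, were not queried in training.* Each of the former is uniform over $2^b$ values. Each of the latter is uniform over $2^j\binom dj\ge d^{J-1}$ values. A union bound applies.

4. *No test vector $n_B$ exceeds the weight cap.* Its mean weight is at most $4b^2$, so Chernoff's bound applies.

By item 1, $y=z$, $c=1$ and $w=0$. Coordinate $e=(i,j,k)$ of (8) is then
$$q^{-1/2}|z_iz_jz_k|\cdot s_is_js_k\prod_B\exp(\mathrm i\pi a_Bn_{B,e}),$$
where $B$ ranges over the blocks assigned to $e$. By items 3 and 4, we may treat the $n_{B,e}$ as fresh independent Bernoulli$(\eta)$ variables, at a cost of $o(1)$ in total variation.

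The amplitudes $a_B$ depend only on the known magnitudes. For each $e$, pick an assigned block with $a_B=1$. The factor $s_is_js_k(-1)^{n_{B,e}}$ is exactly what the instance supplies. We sample the other factors ourselves.

The gaps $\omega_j$ are known as well. For $j>J$, we simulate $\Pi(t_j)$ by a fresh random string. For $j\le J$, we guess the $J$ relevant signs. The guess is correct with probability $2^{-J}$, independently of the real experiment.

We have thus simulated $g(z)$ without knowing $s$. With probability at least $2^{-J}\varepsilon/8-o(1)$, we obtain $\hat z$ with $\langle\hat z,z\rangle\ge\varepsilon d/8$, and $|z|_\infty\le\ell$.

**Step 4: Recovering the secret.** Let $p_i=\hat z_i|z_i|$. Then $\langle p,s\rangle\ge\varepsilon d/8$ and $|p|^2\le\ell^2d$. Clipping the entries of $p$ to $[-\ell^3,\ell^3]$ changes $\langle p,s\rangle$ by at most $d/\ell$. Dividing by $\ell^3$ gives $\tilde p\in[-1,1]^d$ with $\langle\tilde p,s\rangle\ge d/\ell^4$.

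Now use the remaining $m$ equations. An equation on $\{i,j,k\}$ votes for $s_i$ with its revealed value times $\tilde p_j\tilde p_k$. After multiplication by $s_i$, such a vote has mean
$$(1-2\eta)\big((\langle\tilde p,s\rangle/d)^2+O(1/d)\big)\ge\ell^{-8}/2.$$
With probability $1-o(1)$, every index receives at least $q$ votes. By Hoeffding's inequality, the signs of the vote sums then equal $s$ with probability $1-o(1)$. This contradicts Assum. 2(i). ∎

*Proof of Cor. 3.1.* Make $H$ public. Draw $\sigma\in\{\pm1\}^d$ uniformly, read the two keys from disjoint parts of $\sigma$, and use the generator $\tilde g(z)=g(\sigma z)$.

The joint law of the training latents is invariant under a common change of coordinate signs. So, for each $\sigma$, the unlabeled data from $\tilde g$ and from $g$ have the same law. Every encoder also has the same score under both. This gives item 2.

For item 1, with probability $1-o(1)$ all labeled anchors satisfy item 1 of Step 3. Coordinate $e$ of the observation is then $q^{-1/2}\sigma_ez_e$, unless $\theta_e(\sigma z)\ne0$.

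Under a random function, this exception has probability at most $b\eta=o(1)$. The exceptions are independent across examples, except when function inputs collide, which has negligible probability. So with probability $1-o(1)$, every $e$ has a majority of unaffected examples. The points $\sigma z$ are uniform and independent of the keys, so the same holds under $F$.

Majority voting now gives every $\sigma_e$, and Gaussian elimination gives $\sigma$. The solution is unique with probability $1-o(1)$: a vector differing from $\sigma$ in $k$ places satisfies all equations with probability $e^{-\Omega(kq)}$, and there are at most $d^k$ such vectors. Knowing $\sigma$ gives the keys, and hence the inverse. ∎

## D Recovery With Unbounded Computation

*Proof of Thm. 3.2.* Here $c,C>0$ depend only on $L$ and $\kappa$, and $\mathcal W_p$ is the Wasserstein distance. We extend Lipschitz maps by Kirszbraun's theorem, which preserves the Lipschitz constant. After subtracting one observation and discarding its pair, we may assume that $|g|\le2L\sqrt d$ on $\mathcal Z$.

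If $h$ is a $C$-Lipschitz vector-valued map on $\mathbb R^d$ or $\mathbb R^{2d}$, its coefficients in the orthonormal Hermite basis satisfy
$$\sum_\alpha|\alpha|\,|h_\alpha|^2=\mathbb E\|\nabla h\|_F^2\le Cd.\tag{10}$$

**Step 1: Replacing the latent pair by a Gaussian pair.** Put $a_i=2\Lambda_{ii}/d$. Define diagonal matrices by $M_{ii}=a_i/(a_i+\nu)$ and $V_{ii}=1/(a_i+\nu)$. The quantity $\operatorname{tr}(M^2+V)$ exceeds $d$ at $\nu=0$ and is below $d$ at $\nu=1$. Choose $\nu$ so that it equals $d$.

Let $\zeta\sim Q_z=\mathcal N(Mz,V)$, and write $\zeta=t\omega$ with $t>0$ and $\omega\in\mathcal Z$. Given $t$, the density of $\omega$ is proportional to $\exp(-\frac12\sum_ia_i(t\omega_i-z_i)^2)$. At $t=1$ this is $p(\cdot|z)$. The exponents at $t$ and at 1 differ by at most $Cd|t^2-1|$.

Let $\tilde Q_z$ keep the law of $t$ but draw $\omega$ independently from $p(\cdot|z)$. Then
$$\mathbb E_z\,\mathrm{KL}(\tilde Q_z\|Q_z)\le C\,\mathbb E\big||\zeta|^2-d\big|\le C\sqrt d,$$
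because $|\zeta|^2$ has mean $d$ and variance $O(d)$. Talagrand's (1996) inequality states that $\mathcal W_2^2(\cdot,Q_z)\le2\|V\|_{\rm op}\mathrm{KL}(\cdot\|Q_z)$. In addition, $\mathbb E|t\omega-\omega|^2\le C\sqrt d$, and $z$ is within mean squared distance $O(1)$ of a standard Gaussian.

So $(z,z^+)$ is within $\mathcal W_2$-distance $Cd^{1/4}$ of $(\xi_1,S\xi_2)$, where $S=(M^2+V)^{1/2}$. Here $\xi_1,\xi_2$ are jointly Gaussian with standard marginals and cross-covariance $P=MS^{-1}=\operatorname{diag}(\rho_i)$. We have $c\le S_{ii}\le C$ and $c\le\rho_i\le1-c$.

**Step 2: Estimating the law of the observed pair.** Fix $\delta>0$. By Step 1, every admissible law of $(x,x^+)$ is within $o(\sqrt d)$ of a $C$-Lipschitz image of a standard Gaussian on $\mathbb R^{2d}$, with second moment at most $Cd$.

By (10), truncating this map at degree $k=\lceil C/\delta^2\rceil$ costs at most $\delta\sqrt d/8$ in $L^2$. The truncations lie in a ball of radius $C\sqrt d$, in dimension at most $2D(2d+1)^k$. A volume bound gives a $\delta\sqrt d$-net in $\mathcal W_1$, consisting of admissible laws, with log-cardinality at most $Dd^{C(\delta)}$.

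For each two laws in the net, fix a 1-Lipschitz function whose difference of means is their $\mathcal W_1$-distance. These functions have oscillation at most $C\sqrt d$ on the data. By Hoeffding's inequality, $Dd^{C(\delta)}$ pairs estimate all their means within $\delta\sqrt d$, with probability at least $1-e^{-d}$.

Following Yatracos (1985), select the net law whose largest deviation from these estimates is smallest. It is within $4\delta\sqrt d$ of the net law nearest to the truth, and so within $5\delta\sqrt d$ of the truth. The supports have diameter at most $C\sqrt d$, so its $\mathcal W_2$-error is at most $C\sqrt{\delta d}$.

Let $(\hat g,\hat S,\hat P)$ be the parameters of the selected law. Output a 1-Lipschitz extension $f$ of $\hat g^{-1}$.

**Step 3: An information inequality.** From now on, $o(\cdot)$ refers to $d\to\infty$ followed by $\delta\to0$, uniformly over admissible models.

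The maps $h_1=f\circ g$ and $h_2=\hat S^{-1}h_1(S\,\cdot)$ are $C$-Lipschitz. The pair $(h_1(\xi_1),h_2(\xi_2))$ is within $\mathcal W_2$-distance $o(\sqrt d)$ of the Gaussian pair with cross-covariance $\hat P$. Using $g^{-1}\circ\hat g$ gives the same statement with the two models exchanged. Define
$$\mathcal I(P)=-\tfrac12\sum_i\log(1-\rho_i^2),\qquad\mathcal J(P)=\sum_i\frac{\rho_i^2}{1-\rho_i^2},\qquad N=\hat P(I-\hat P^2)^{-1}.$$

Let $(w,w')$ be any pair with standard Gaussian marginals. Its KL divergence from the Gaussian pair with cross-covariance $\hat P$ is nonnegative. In terms of mutual information, this says
$$\mathrm{MI}(w;w')\ge\mathcal I(\hat P)-\mathcal J(\hat P)+\mathbb E\,w^\top Nw'.$$

For $a=1,2$, an optimal coupling gives a channel from a standard Gaussian $\xi$ to a standard Gaussian $w$ with $\mathbb E|w-h_a(\xi)|^2=o(d)$. Apply this channel independently to both members of a Gaussian pair $(\xi,\xi')$ with cross-covariance $sP$, where $1\le s\le1+c/2$. Mehler's formula and data processing give
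$$\Phi_a(s):=\mathbb E\,h_a(\xi)^\top Nh_a(\xi')=\sum_\alpha s^{|\alpha|}\rho^\alpha\,h_{a,\alpha}^\top Nh_{a,\alpha}\le\mathcal I(sP)-\mathcal I(\hat P)+\mathcal J(\hat P)+o(d).\tag{11}$$

**Step 4: Deducing linearity.** Since $\rho^\alpha N\succeq0$,
$$\Phi_1(1)+\Phi_2(1)\ge2\,\mathbb E\,h_1(\xi_1)^\top Nh_2(\xi_2)=2\mathcal J(\hat P)+o(d).\tag{12}$$
With (11), this gives $\mathcal I(\hat P)\le\mathcal I(P)+o(d)$. Exchanging the models gives $\mathcal I(\hat P)=\mathcal I(P)+o(d)$. Then (11) and (12) force $\Phi_1(1)=\mathcal J(\hat P)+o(d)$. By Taylor's theorem,
$$\Phi_1(s)-\Phi_1(1)\le\mathcal I(sP)-\mathcal I(P)+o(d)\le(s-1)\mathcal J(P)+C(s-1)^2d+o(d).$$

Let $X=\sum_{|\alpha|\ge2}\rho^\alpha h_{1,\alpha}^\top Nh_{1,\alpha}$. We have $s^{|\alpha|}-1\ge|\alpha|(s-1)$ and $|h_{1,0}|^2=o(d)$. So the left side is at least $(s-1)(\mathcal J(\hat P)+X-o(d))$. Letting $s\to1$ slowly enough gives
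$$\mathcal J(\hat P)+X\le\mathcal J(P)+o(d).$$
Exchanging the models gives $\mathcal J(P)\le\mathcal J(\hat P)+o(d)$. Hence $X=o(d)$.

Since $\rho^\alpha N\succeq c^{|\alpha|+1}I$, each fixed Hermite degree $k\ge2$ of $h_1$ has squared norm $o(d)$. By (10), all degrees above $k$ together contribute at most $Cd/k$. So $\mathbb E|h_1(\xi)-B\xi|^2=o(d)$ for some matrix $B$.

Finally, the singular values of $B$ satisfy
$$\sum_j(\sigma_j(B)-1)^2=\mathcal W_2^2\big(\mathcal N(0,BB^\top),\mathcal N(0,I)\big)=o(d).$$
So $B$ is within Frobenius distance $o(\sqrt d)$ of an orthogonal matrix. As $h_1$ is Lipschitz, the conclusion transfers from $\xi$ to $z$. Choosing $\delta$ small in terms of $L$, $\kappa$ and $\varepsilon$ completes the proof. ∎
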